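\documentclass[twoside]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\Ph{\hat{P}}
\def\Lh{\hat{L}_T}

\begin{document}
\title{UPAL Revisited: A Short Proof of the Excess Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Ganti and Gray for UPAL, their importance weighted algorithm for pool based active learning. The original proof rests on random matrix theory. Ours bounds one scalar exponential moment, averages over a ball, and applies Markov's inequality once. It needs fewer hypotheses and gives a sharper bound: in dimension $d$, with a pool of $n$ points and $T$ rounds of sampling, the excess squared loss is $O((d+\ln(1/\delta))(1/n+T^{-3/4}))$. The original bound has $n/\sqrt{T}$ in place of $T^{-3/4}$.
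\end{abstract}

\section{Introduction}
Consider learning a linear classifier for an unknown distribution $\cD$ on $\bbR^d\times\{-1,+1\}$ when points are cheap and labels are costly. A pool based active learner sees $n$ unlabeled points and chooses which of them to have labeled. Its choices depend on the labels seen so far, so the labeled points are neither independent nor distributed according to $\cD$. The UPAL algorithm of \citet{ganti2011} corrects for this by choosing points at random and weighting each one by the inverse of its probability.

The main theorem of \citet[Theorem 3]{ganti2011} bounds the excess risk of UPAL under the squared loss. Their proof starts from the closed form of the weighted least squares solution, shows that two random matrices are invertible, and estimates three random norms separately. It takes seven lemmas and two propositions, and it imports four concentration theorems: a matrix Bernstein inequality, an eigenvalue bound for sums of rank one matrices, a tail bound for sub-Gaussian quadratic forms, and a variant of Azuma's inequality. We show that all of these can be avoided by working with the loss directly.

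\subsection{Contributions}
\begin{enumerate}
\item In Lemma~\ref{lem:mgf} (Section~\ref{sec:alg}) we bound the exponential moment of an importance weighted average. One convexity inequality, used twice, handles both the adaptive queries and the randomness of the pool.
\item In Section~\ref{sec:risk} we deduce the excess risk bound in about a page. We quote no concentration theorem, estimate no eigenvalue, and use no covering net or union bound. The smoothing step comes from PAC-Bayesian analysis, and its sources are given in Section~\ref{sec:related}.
\item We recover the theorem of Ganti and Gray with their numerical thresholds for $n$ and $T$ (Corollary~\ref{cor:gg}). Their sub-Gaussian assumption and one of their two conditions on $T$ turn out to be unnecessary. Their bound tends to zero only if $T/n^2\to\infty$, while ours does so whenever $n,T\to\infty$.
\end{enumerate}

\section{The Algorithm}\label{sec:alg}
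Let $(x_1,y_1),\ldots,(x_n,y_n)$ be i.i.d.\ from $\cD$, with the labels initially hidden, and fix the number of rounds $T$. In round $t=1,\ldots,T$, UPAL does the following.
\begin{enumerate}
\item It forms a probability vector $q^t$ on the pool, with $q_i^t$ proportional to the entropy of the label of $x_i$ as estimated by the current hypothesis.
\item It draws an index $I_t$ with probabilities $p_i^t=\frac{1}{nt^{1/4}}+(1-t^{-1/4})q_i^t$ and obtains $y_{I_t}$. An index may be drawn again, in which case its label is reused.
\item It updates the hypothesis by minimizing the importance weighted loss of the points drawn so far.
\end{enumerate}
The rule for $q^t$ will play no role. Let $\cF_t$ be the $\sigma$-field generated by all $n$ labeled pairs and by $I_1,\ldots,I_t$. We use only that $\bbP[I_t=i\mid\cF_{t-1}]=p_i^t$, and that the effective sample size $m=\min\{n,T^{3/4}\}$ satisfies
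\begin{equation}\label{eqn:m}
m\leq n,\qquad m\leq nTp_i^t\quad\text{for all } i\leq n,\ t\leq T.
\end{equation}
For a function $f$ of $(x,y)$, write $f_i=f(x_i,y_i)$ and let $\bbE f$ be its mean under $\cD$. Its pool average and its importance weighted average are
\[
P_nf=\frac1n\sum_{i=1}^n f_i,\qquad \Ph f=\sum_{t=1}^T\frac{f_{I_t}}{nTp^t_{I_t}}.
\]
Ganti and Gray observed that $\Ph f$ is an unbiased estimator of $\bbE f$. We need an exponential version of this fact.

\begin{lemma}\label{lem:mgf}
If $f$ is a fixed function that is almost surely bounded, with $f\leq 1/10$, then
\[
\bbE\exp(m\Ph f)\leq\exp\left(m\left(\bbE f+\tfrac32\bbE f^2\right)\right).
\]
\end{lemma}
\begin{proof}
By convexity of the exponential,
\begin{equation}\label{eqn:chord}
e^{cs}\leq 1+c(e^s-1)\qquad\text{for } c\in[0,1],\ s\in\bbR.
\end{equation}
Put $g=e^f-1$. By \eqref{eqn:m} we may take $c=m/(nTp_i^t)$, which gives
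\[
\bbE\left[\exp\Big(\frac{mf_{I_t}}{nTp^t_{I_t}}\Big)\,\Big|\,\cF_{t-1}\right]
\leq\sum_{i=1}^n p_i^t\Big(1+\frac{mg_i}{nTp_i^t}\Big)
=1+\frac mT P_ng\leq\exp\Big(\frac mT P_ng\Big).
\]
The right side depends only on the pool. Conditioning successively for $t=T,\ldots,1$ therefore yields $\bbE[\exp(m\Ph f)\mid\cF_0]\leq\exp(mP_ng)$. The pool is i.i.d., so \eqref{eqn:chord} with $c=m/n$ gives
\[
\bbE\exp(mP_ng)=\big(\bbE e^{mg/n}\big)^n\leq\Big(1+\frac mn\bbE[e^g-1]\Big)^n\leq\exp\big(m\,\bbE\psi(f)\big),
\]
where $\psi(s)=e^{e^s-1}-1$. Now $\psi(0)=0$, $\psi'(0)=1$, and $\psi''(s)=(e^s+e^{2s})e^{e^s-1}\leq\psi''(1/10)<3$ for $s\leq1/10$. Hence $\psi(f)\leq f+\frac32f^2$.
\end{proof}

\subsection{Specializing to the squared loss}
For $y=\pm1$ the margin loss $(1-yh^\top x)^2$ equals $(y-h^\top x)^2$. The risk of $h\in\bbR^d$ and its importance weighted estimate are thus
\[
L(h)=\bbE[(y-h^\top x)^2],\qquad \Lh(h)=\Ph[(y-h^\top x)^2].
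\]
After $T$ rounds UPAL returns a minimizer $h_A$ of $\Lh$ over $\bbR^d$. As in any least squares problem, the minimizers form a nonempty affine subspace.

\section{The excess risk bound}\label{sec:risk}
\subsection{Main result}
The assumptions and the quantities $d_\delta$, $n_{0,\delta}$, $T_{1,\delta}$ are listed in Section~\ref{sec:assume}.

\begin{thm}\label{thm:main}
Assume A0, A1 and A3. Let $\epsilon\in(0,1)$, and suppose that $m=\min\{n,T^{3/4}\}\geq100\gamma_0^2d\ln(4^d/\epsilon)$. Then, with probability at least $1-\epsilon$, the minimizer $h_A$ is unique and
\[
L(h_A)-L(\beta)\leq\frac{900\ln(4^d/\epsilon)}{m}.
\]
\end{thm}

\begin{cor}[The theorem of Ganti and Gray]\label{cor:gg}
Assume A0, A1 and A3. Let $\delta\in(0,1)$, $n\geq n_{0,\delta}$ and $T\geq T_{1,\delta}$. Then, with probability at least $1-4\delta$,
\[
L(h_A)-L(\beta)\leq1800\,d_\delta\Big(\frac1n+\frac1{T^{3/4}}\Big)\leq1800\,d_\delta\Big(\frac1n+\frac n{\sqrt T}\Big).
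\]
\end{cor}

Ganti and Gray allow failure probability $10\delta$ and display their bound as $O(1/n+nd_\delta/\sqrt T)$. That notation suppresses a factor $d_\delta$ on the term $1/n$: the product of their Lemmas 5--7, which is the bound their proof delivers, is $d_\delta(1200/n+33600\,n/\sqrt T)$. For $T\leq n^4$ the factor is immaterial, because then $1/n\leq n/\sqrt T$. For unrestricted $T$ it cannot be replaced by an absolute constant, as we check in Appendix~\ref{app:factor}.

\subsection{Assumptions and notation}\label{sec:assume}
We keep the labels of \citet{ganti2011}.
\begin{enumerate}
\item[\textbf{A0}] The matrix $\Sigma=\bbE[xx^\top]$ is nonsingular.
\item[\textbf{A1}] For some $\gamma_0\geq1$, we have $\|\Sigma^{-1/2}x\|\leq\gamma_0\sqrt d$ almost surely.
\item[\textbf{A3}] For some $\beta\in\bbR^d$, the random variable $\xi=y-\beta^\top x$ satisfies $|\xi|\leq2$ and $\bbE[\xi\mid x]=0$.
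\end{enumerate}
They also assume that $x$ is sub-Gaussian (A2), and that $T$ exceeds a threshold $T_{0,\delta}$ involving the eigenvalues of $\Sigma$. We use neither.

\medskip\noindent\textbf{Notation.} The quantities in Corollary~\ref{cor:gg}, all taken from their theorem, are
\begin{gather*}
d_\delta=d+2\sqrt{d\ln(1/\delta)}+2\ln(1/\delta),\qquad
n_{0,\delta}=7200d^2\gamma_0^4(d\ln5+\ln(10/\delta)),\\
T_{1,\delta}=12+512\sqrt2\,d^{8/3}\gamma_0^{16/3}\ln^{4/3}(d/\delta).
\end{gather*}
Put $u=\Sigma^{-1/2}x$, so that $\bbE[uu^\top]$ is the identity, and represent a hypothesis $h$ by $v=\Sigma^{1/2}(h-\beta)$. Then $y-h^\top x=\xi-v^\top u$, and so
\begin{equation}\label{eqn:coords}
L(h)-L(\beta)=\|v\|^2,\qquad \Lh(\beta)-\Lh(h)=\Ph\big[2\xi\,v^\top u-(v^\top u)^2\big]=:F(v).
\end{equation}

\subsection{Outline of the proof}
Every minimizer of $\Lh$ has $F(v)\geq0$, so it suffices to show that $F$ is negative outside a small ball.
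\begin{enumerate}
\item Lemma~\ref{lem:ball} is deterministic. If $F$ is nonnegative at one distant point, then after a small correction it is nonnegative on average over a whole ball. This makes a certain exponential integral $Z$ large.
\item Lemma~\ref{lem:point} shows that the integrand of $Z$ has a small expectation at each fixed point.
\item Markov's inequality for $Z$ finishes the proof. The factor $4^d$ arises as a ratio of volumes.
\end{enumerate}

\subsection{Complete proof}
Fix a radius $0<r\leq1/(\gamma_0\sqrt d)$, so that $r\|u\|\leq1$ almost surely. In $\bbR^d$ consider the ball $B=\{\|v\|\leq r\}$ and the shell $S=\{2r\leq\|v\|\leq4r\}$, and define
\[
f_v=2\xi\,v^\top u-(v^\top u)^2+\frac{r^2\|u\|^2}{d},\qquad
Z=\int_S\exp\Big(\frac m{100}\Ph f_v\Big)\,\mathrm{d}v.
\]
The last term of $f_v$ is the correction that pays for averaging over a translate of $B$.

\begin{lemma}\label{lem:ball}
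If $F(v_0)\geq0$ for some $v_0$ with $\|v_0\|\geq3r$, then $Z\geq\vol(B)$.
\end{lemma}
\begin{proof}
Since $\Ph$ is a finite sum with positive weights, $F$ is concave. Also $F(0)=0$, so after shrinking $v_0$ we may assume $\|v_0\|=3r$. Then $v_0+B\subseteq S$. Let $\bbE_w$ denote the average over $w$ uniform in $B$. By symmetry, $\bbE_ww=0$ and $\bbE_w(w^\top u)^2=\|u\|^2\,\bbE_w\|w\|^2/d\leq r^2\|u\|^2/d$. Hence, at every $(x,y)$,
\[
\bbE_wf_{v_0+w}\geq2\xi\,v_0^\top u-(v_0^\top u)^2.
\]
Applying $\Ph$ gives $\bbE_w\Ph f_{v_0+w}\geq F(v_0)\geq0$. By Jensen's inequality,
\[
Z\geq\vol(B)\,\bbE_w\exp\Big(\frac m{100}\Ph f_{v_0+w}\Big)\geq\vol(B).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:point}
For each $v\in S$, we have $\bbE\exp\big(\frac m{100}\Ph f_v\big)\leq\exp(-mr^2/100)$.
\end{lemma}
\begin{proof}
Write $f_v=2\xi a-a^2+b$, with $a=v^\top u$ and $b=r^2\|u\|^2/d$. Both $a$ and $b$ are functions of $x$, and
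\[
|a|\leq4,\qquad 0\leq b\leq1,\qquad \bbE a^2=\|v\|^2,\qquad \bbE b=r^2\leq\tfrac14\|v\|^2.
\]
Thus $f_v$ is bounded, and $f_v\leq\xi^2+b\leq5$. By A3, terms linear in $\xi$ have mean zero, so
\begin{align*}
\bbE f_v&=\bbE b-\bbE a^2\leq-\tfrac34\|v\|^2,\\
\bbE f_v^2&=4\,\bbE[\xi^2a^2]+\bbE[(b-a^2)^2]\leq16\,\bbE a^2+\bbE a^4+\bbE b^2\leq32\,\bbE a^2+\bbE b\leq33\|v\|^2.
\end{align*}
Lemma~\ref{lem:mgf} applied to $f_v/100$ now gives
\[
\ln\bbE\exp\Big(\frac m{100}\Ph f_v\Big)\leq\frac m{100}\Big(-\frac34+\frac{99}{200}\Big)\|v\|^2\leq-\frac{m\|v\|^2}{400}\leq-\frac{mr^2}{100}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $r^2=100\ln(4^d/\epsilon)/m$. The hypothesis on $m$ says exactly that $r\leq1/(\gamma_0\sqrt d)$. By Markov's inequality, Tonelli's theorem and Lemma~\ref{lem:point},
\[
\bbP[Z\geq\vol(B)]\leq\frac{\vol(S)}{\vol(B)}\,e^{-mr^2/100}\leq4^de^{-mr^2/100}=\epsilon.
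\]
Outside this event, Lemma~\ref{lem:ball} and \eqref{eqn:coords} show that every $h$ with $\Lh(h)\leq\Lh(\beta)$ satisfies $L(h)-L(\beta)=\|v\|^2<9r^2$. This applies to all minimizers of $\Lh$. They therefore form a bounded affine subspace, which is a single point.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gg}}]
There is nothing to prove unless $\delta<1/4$. Take $\epsilon=4\delta$. Then $\ln(4^d/\epsilon)=(d-1)\ln4+\ln(1/\delta)$, which is at most $d\ln(1/\delta)$ and also at most $2d_\delta$. Since $\gamma_0\geq1$ and $(512\sqrt2)^{3/4}>625^{3/4}=125$, both $n_{0,\delta}$ and $T_{1,\delta}^{3/4}$ exceed $100\gamma_0^2d^2\ln(1/\delta)$. So Theorem~\ref{thm:main} applies and bounds the excess risk by $1800d_\delta/m$. Finally, $1/m\leq1/n+T^{-3/4}$.
\end{proof}

\section{Related Work}\label{sec:related}
Importance weighted active learning was developed for data streams by \citet{beygelzimer2009}. The pool based algorithm and the theorem reproved here are due to \citet{ganti2011}, whose analysis draws on that of \citet{hsu2011} for ordinary least squares. The conference version \citep{ganti2012} describes its analysis as being for the noiseless setting. In that setting $\beta$ minimizes $\Lh$, so the uniqueness in Theorem~\ref{thm:main} gives $h_A=\beta$. \citet{farquhar2021} construct unbiased risk estimators for a pool sampled without replacement. \citet{bibaut2021} use sequential chaining to prove fast rates for importance weighted risk minimization over general classes, with a fresh observation in each round. Their bounds already feature the number of rounds divided by the largest weight, which is the quantity $T^{3/4}$ here.

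The closest work in method is the PAC-Bayesian analysis of least squares. \citet{audibert2011} apply it to differences of losses for i.i.d.\ data. \citet{oliveira2013} and \citet{mourtada2019} apply it to the smallest eigenvalue of a sample covariance matrix. In Oliveira's proof, Gaussian smoothing produces a trace term like our correction, which is then controlled by a separate concentration inequality. Smoothing over uniform balls, at the price of a volume ratio, appears in \citet[Section 2.1]{zhivotovskiy2021}. Our use of Jensen's and Markov's inequalities is an elementary instance of this method. Pulling a distant minimizer back to a sphere by convexity is also standard; see \citet{hjort1993}. The chord inequality \eqref{eqn:chord} is the one used by \citet{hoeffding1963}.

Our part is the way these devices are combined. Lemma~\ref{lem:mgf} treats both stages of sampling at once, and placing the correction inside $f_v$ lets a single integral control the design, the noise and the smoothing error.

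\section{Conclusions and Discussion}
The excess risk bound for UPAL follows from one exponential moment bound and a volume comparison. The sampling rule enters only through \eqref{eqn:m}, so Theorem~\ref{thm:main} holds with $m=\min\{n,T/W\}$ for any adaptive rule with $p_i^t\geq1/(nW)$. The linear model also enters lightly. If $\bbE[\xi\mid x]=0$ is weakened to $\bbE[\xi x]=0$, still with $|\xi|\leq2$, then only the second moment in Lemma~\ref{lem:point} changes. The inequality $(s+s')^2\leq2s^2+2s'^2$ bounds it by $66\|v\|^2$, and the theorem holds with $200$ and $1800$ in place of $100$ and $900$.

Like the original theorem, our bound counts rounds rather than distinct labels, and it shows no advantage of uncertainty sampling over uniform sampling. Proving such an advantage would require an argument that uses the form of $q^t$.

\begin{thebibliography}{12}

\bibitem[Audibert and Catoni(2011)]{audibert2011}
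J.-Y. Audibert and O.~Catoni.
\newblock Robust linear least squares regression.
\newblock \emph{Annals of Statistics}, 39(5):2766--2794, 2011.

\bibitem[Beygelzimer et~al.(2009)]{beygelzimer2009}
A.~Beygelzimer, S.~Dasgupta, and J.~Langford.
\newblock Importance weighted active learning.
\newblock In \emph{ICML}, 2009.

\bibitem[Bibaut et~al.(2021)]{bibaut2021}
A.~Bibaut, A.~Chambaz, M.~Dimakopoulou, N.~Kallus, and M.~van~der Laan.
\newblock Risk minimization from adaptively collected data: Guarantees for supervised and policy learning.
\newblock arXiv:2106.01723, 2021.

\bibitem[Farquhar et~al.(2021)]{farquhar2021}
S.~Farquhar, Y.~Gal, and T.~Rainforth.
\newblock On statistical bias in active learning: How and when to fix it.
\newblock arXiv:2101.11665, 2021.

\bibitem[Ganti and Gray(2011)]{ganti2011}
R.~Ganti and A.~Gray.
\newblock UPAL: Unbiased pool based active learning.
\newblock arXiv:1111.1784, 2011.

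\bibitem[Ganti and Gray(2012)]{ganti2012}
R.~Ganti and A.~Gray.
\newblock UPAL: Unbiased pool based active learning.
\newblock In \emph{AISTATS}, PMLR 22:422--431, 2012.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N.~L. Hjort and D.~Pollard.
\newblock Asymptotics for minimisers of convex processes.
\newblock Technical report, 1993.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hsu et~al.(2011)]{hsu2011}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock An analysis of random design linear regression.
\newblock arXiv:1106.2363, 2011.

\bibitem[Mourtada(2019)]{mourtada2019}
J.~Mourtada.
\newblock Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices.
\newblock arXiv:1912.10754, 2019.

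\bibitem[Oliveira(2013)]{oliveira2013}
R.~I. Oliveira.
\newblock The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
\newblock arXiv:1312.2903, 2013.

\bibitem[Zhivotovskiy(2021)]{zhivotovskiy2021}
N.~Zhivotovskiy.
\newblock Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\newblock arXiv:2108.08198, 2021.

\end{thebibliography}

\appendix
\section{The coefficient of $1/n$}\label{app:factor}
This appendix concerns only the reading of the $O(\cdot)$ in the original statement. It is not used in the proofs above.

\begin{proposition}
There is no absolute constant $C$ such that A0--A3, $n\geq n_{0,\delta}$ and $T\geq\max\{T_{0,\delta},T_{1,\delta}\}$ imply $L(h_A)-L(\beta)\leq C(1/n+nd_\delta/\sqrt T)$ with probability at least $1-10\delta$.
\end{proposition}
\begin{proof}
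Let $x$ be uniform on $\{-1,+1\}^d$ and let $y$ be an independent uniform sign. Then A0--A3 hold with $\Sigma$ the identity, $\gamma_0=1$ and $\beta=0$, and the excess risk is $\|h_A\|^2$.

Fix $d$ and $n$. Given the pool, $\Ph f-P_nf$ is a sum of $T$ martingale differences, each with conditional variance at most $\sum_if_i^2/(n^2T^2p_i^t)\leq T^{-7/4}P_nf^2$. So $\Ph f\to P_nf$ in probability as $T\to\infty$. On the event that $P_n[xx^\top]$ is invertible, $h_A$ therefore converges in probability to $h_n=(P_n[xx^\top])^{-1}P_n[yx]$.

If $C$ existed, taking $\delta=1/20$ and $T\to\infty$ would give, for all $n\geq n_{0,\delta}$,
\[
\bbP\big[P_n[xx^\top]\text{ is singular, or } n\|h_n\|^2\leq C+1\big]\geq\tfrac12.
\]
As $n\to\infty$, the matrix $P_n[xx^\top]$ tends to the identity, and $\sqrt n\,P_n[yx]$ tends in law to a standard Gaussian vector. Hence $\bbP[\chi^2_d\leq C+1]\geq1/2$ for every $d$, which fails for large $d$.
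\end{proof}

\end{document}
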